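# On the VC dimension of two-stage chance constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case order of the Vapnik–Chervonenkis (VC) dimension of two-stage linear constraints with fixed recourse and an uncertain right-hand side. With $n\ge2$ first stage variables, $k\ge2$ second stage variables and $l\ge\max\{3n,4k\}$ inequalities, the order is $nk\log(l/k)$. For integer data we prove an upper bound that depends on subdeterminants rather than on the number of extreme points of the dual polytope. We then consider capacity design on a directed network with $m$ arcs and random demands. For one commodity the worst-case order is $m\log m$, although there can be exponentially many cuts, and the complete digraph attains it. For two commodities it is $m^2$.

All three orders persist under Prohorov ambiguity. We use them to find the worst-case number of samples needed for every point of the robust sampled problem to satisfy the ambiguous chance constraint. The answer is exact up to constant factors when the violation level $\epsilon$ is not too small and the Prohorov radius is at most $\epsilon/2$.

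## 1 Introduction

A two-stage linear chance constraint with fixed recourse restricts a decision $\mathbf x\in\mathcal X\subseteq\mathbf R^n$ by

$$\mathbb Q\big(\mathbf H:\ \exists\,\mathbf v\in\mathbf R^k\ \text{ s.t. }\ \mathbf{Wv}\ge\mathbf f(\mathbf x,\mathbf H)\big)\ge1-\epsilon,\qquad \mathbf f(\mathbf x,\mathbf h)=\mathbf{Tx}+\mathbf{Bh},\tag{1}$$

where $\mathbf W\in\mathbf R^{l\times k}$, and the recourse $\mathbf v$ is chosen once $\mathbf H$ is known. Nemirovski and Shapiro [19] studied such constraints with a general bi-affine $\mathbf f$. Erdoğan and Iyengar [9] allowed $\mathbb Q$ to range over a Prohorov ball. Their test problem was network design, in which $\mathbf x$ is a vector of capacities, $\mathbf H$ a vector of demands and $\mathbf v$ a flow.

A standard approximation of (1) requires a feasible recourse in $N$ sampled scenarios. Each scenario restricts $\mathbf x$ to a convex subset of $\mathbf R^n$. Hence, for convex $\mathcal X$ and a deterministic convex objective, the theory of Calafiore and Campi [4] controls the *optimal* solution of the sampled problem. One often wants a guarantee for *every* feasible point, for example when capacities are integer and the sampled problem is solved heuristically. The sample size for this guarantee is governed by the VC dimension $d_f$ of the constraint [6, 8]. Erdoğan and Iyengar [9] set this approach aside because $d_f$ is hard to quantify for two-stage constraints.

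Later estimates depend on the number $p$ of extreme points of the dual polytope

$$\Lambda=\{\boldsymbol\lambda\ge\mathbf 0:\ \mathbf W^T\boldsymbol\lambda=\mathbf 0,\ \mathbf 1^T\boldsymbol\lambda=1\}.$$

Liu [18] obtained a sample size proportional to $p$, and Lam and Li [16, Corollary 4.6] proved $d_f=O(np\log p)$. Counting sign patterns as in Goldberg and Jerrum [13] improves this to $O(n\log p)$. Chen and Luedtke [5, Corollary 5] obtained a sample size with leading term $nk\log(l/k)/\epsilon$ for basic optimal solutions of two-stage stochastic linear programs. We know of no matching lower bounds on $d_f$.

For a network with $\nu$ nodes and $m$ arcs, the best of these estimates of $d_f$ is $O(m\nu)$, because there are $2^{\nu-1}$ cuts. Does the number of cuts really matter? We show that it does not for one commodity, and that the corresponding estimate is sharp for two. In detail, we prove the following.

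(a) For $n,k\ge2$ and $l\ge\max\{3n,4k\}$, the largest value of $d_f$ is $\Theta(nk\log(l/k))$. The new part is the lower bound.

(b) If $\mathbf W$ and $\mathbf T\ne\mathbf 0$ are integer and the subdeterminants of $\mathbf W$ are bounded by $\Delta\ge1$, then $d_f\le4n\log(8e\Delta\sum_{i,j}|T_{ij}|)$, however large $p$ is.

(c) Over directed networks with $m$ arcs, the largest value of $d_f$ is $\Theta(m\log m)$ for one commodity and $\Theta(m^2)$ for two. For one commodity on the complete digraph, $d_f=\Theta(\nu^2\log\nu)$, whereas counting cuts gives $O(\nu^3)$.

(d) These statements also hold for the robust constraints that arise from a Prohorov ball of radius $\beta$. For one commodity, $1/m\le\epsilon\le1/4$ and $\beta\le\epsilon/2$, the worst-case sample size for making every sampled-feasible design safe is $\Theta(m\log m/\epsilon)$. The other two models have analogous results.

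Notation is fixed in § 2. We prove (a) and (b) in § 3, (c) in § 4 and (d) in § 5. Some open questions appear in § 6.

## 2 Notation

We write $[q]=\{1,\dots,q\}$. Logarithms are to base 2 and $\|\cdot\|$ is the Euclidean norm. Asymptotic notation hides only absolute constants and may exclude finitely many small sizes. The set $\mathcal X$ is Borel, and $\mathbf h$ ranges over a Euclidean space. Let

$$\mathcal C=\{\mathbf z:\mathbf z\le\mathbf{Wv}\text{ for some }\mathbf v\},\qquad \mathcal R(\mathbf h)=\{\mathbf x:\mathbf f(\mathbf x,\mathbf h)\in\mathcal C\}.$$

We assume $\Lambda\neq\emptyset$, since otherwise the constraint is vacuous.

The *pattern* of $\mathbf x$ on scenarios $\mathbf h^1,\dots,\mathbf h^N$ is $\{j:\mathbf x\in\mathcal R(\mathbf h^j)\}$. Let $\Pi(N)$ be the largest number of patterns that points of $\mathcal X$ produce on $N$ scenarios. The scenarios are *shattered* if all $2^N$ patterns occur, and $d_f$ is the largest size of a shattered set.

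Our upper bounds have the form

$$\Pi(N)\le(\alpha N/\kappa)^\kappa\quad\text{for all }N\ge\kappa,\tag{2}$$

with $\alpha\ge1$. Since $\log y\le y/2+1$ for $y>0$, the inequality $2^{d_f}\le\Pi(d_f)$ shows that (2) implies

$$d_f\le2\kappa\log(2\alpha).\tag{3}$$

Our lower bounds use the following observation. Let $q$ be a power of 2, and assign a decision to every string $(w_1,\dots,w_R)\in[q]^R$. Suppose that for each $i\in[R]$ and $\mathcal A\subseteq[q]$ there is a scenario in which this decision is feasible exactly when $w_i\in\mathcal A$. Choosing sets $\mathcal A$ that read the binary digits of $w_i-1$ gives

$$d_f\ge R\log q.\tag{4}$$

We also use Warren's theorem [20]: $N\ge\kappa$ real polynomials of degree at most $D\geq 1$ in $\kappa$ variables take at most $(4eDN/\kappa)^\kappa$ sign vectors in $\{-1,1\}^N$.

## 3 Bounding the VC dimension of two-stage constraints

We begin with a counting lemma. Its first part is standard [13]. The second part replaces a maximum of linear functions by a sum of exponentials, which is the dequantization of tropical mathematics [17]. Related degree bounds for tropical varieties appear in [15].

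**Lemma 1** *Let $\mathcal D\subset\mathbf R^n$ be finite and nonempty, and let*

$$\mathcal P_j=\{\mathbf x:\mathbf a^T\mathbf x\le b_{j,\mathbf a}\ \ \forall\mathbf a\in\mathcal D\},\qquad j\in[N],$$

*with arbitrary real $b_{j,\mathbf a}$. The number of distinct sets $\{j:\mathbf x\in\mathcal P_j\}$ is at most*

*(a) $(4e|\mathcal D|N/n)^n$, if $N\ge n$;*

*(b) $(2eDN/n)^{2n}$, if $N\ge2n$, $\mathcal D\subset\mathbf Z^n$, $D\ge1$ and $\|\mathbf a\|_1\le D$ for all $\mathbf a\in\mathcal D$.*

**Proof:** Select one point for each set that occurs. Choose $\gamma>0$ smaller than every positive value of $\mathbf a^T\mathbf x-b_{j,\mathbf a}$ at a selected point. The $|\mathcal D|N$ affine functions $\mathbf a^T\mathbf x-b_{j,\mathbf a}-\gamma$ do not vanish at the selected points, and their signs determine the sets. Warren's theorem gives (a).

For (b), fix $t>1$ with $|\mathcal D|t^{-\gamma}<1$. Write $a_i^\pm=\max\{\pm a_i,0\}$ and define

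$$F_j(\mathbf y,\mathbf z)=\sum_{\mathbf a\in\mathcal D}t^{-b_{j,\mathbf a}-\gamma}\prod_{i=1}^ny_i^{a_i^+}z_i^{a_i^-}-1.$$

This is a polynomial of degree at most $D$ in $2n$ variables. For a selected point $\mathbf x$, put $y_i=t^{x_i}$ and $z_i=t^{-x_i}$. Then

$$F_j(\mathbf y,\mathbf z)=\sum_{\mathbf a\in\mathcal D}t^{\mathbf a^T\mathbf x-b_{j,\mathbf a}-\gamma}-1.$$

If $\mathbf x\in\mathcal P_j$, this is at most $|\mathcal D|t^{-\gamma}-1<0$. If $\mathbf x\notin\mathcal P_j$, one of the exponents is positive, so $F_j>0$. Distinct sets therefore give distinct sign vectors of $F_1,\dots,F_N$, and Warren's theorem gives (b). ■

**Theorem 1** *(a) The bound (2) holds with $\kappa=n$ and $\alpha=4ep$. Thus $d_f\le2n\log(8ep)$.*

*(b) Suppose $\mathbf W$ and $\mathbf T\ne\mathbf 0$ are integer, and every subdeterminant of $\mathbf W$ has absolute value at most $\Delta\ge1$. Let $D=\Delta\sum_{i,j}|T_{ij}|$. Then (2) holds with $\kappa=2n$ and $\alpha=4eD$. Thus $d_f\le4n\log(8eD)$.*

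**Proof:** By Farkas' lemma, $\mathbf x\in\mathcal R(\mathbf h)$ if and only if

$$(\mathbf T^T\boldsymbol\lambda)^T\mathbf x\le-\boldsymbol\lambda^T\mathbf{Bh}\quad\text{for every extreme point }\boldsymbol\lambda\text{ of }\Lambda.\tag{5}$$

Lemma 1(a) and (3) give (a).

The rows of $\mathbf W$ in the support of an extreme point $\boldsymbol\lambda$ form a minimal linearly dependent set. In case (b), Cramer's rule shows that a positive multiple of $\boldsymbol\lambda$ is integer with entries at most $\Delta$. After this rescaling, $\mathbf T^T\boldsymbol\lambda$ is integer and has $\ell_1$-norm at most $D$. Now apply Lemma 1(b) and (3). ■

An extreme point of $\Lambda$ is determined by its support, which has at most $k+1$ elements. Consequently

$$p\le2^l,\qquad\text{and}\qquad p\le\Big(\frac{el}{k+1}\Big)^{k+1}\quad\text{if }l\ge k+1.\tag{6}$$

To show that Theorem 1(a) is sharp, we build a linear program that reads any digit of a number when its right-hand side is changed. The construction combines the ideas of bit extraction in neural networks [2] and deformed products of polygons [1].

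Fix $q\ge2$ and $K\ge1$, and set

$$\zeta=4q+1,\qquad\rho=\frac1{8\zeta},\qquad\theta=\frac{\rho}{q+1}.$$

The variables are $t_j,y_j$ for $j\in[K]$, and we put $t_{K+1}=y_{K+1}=0$. Given numbers $\eta_{j,g}\in[0,1/8]$, consider the $2qK$ inequalities

$$y_j\ \ge\ gt_j-\tfrac12g^2+\eta_{j,g}\pm\rho\big(t_{j+1}-\zeta(t_j-g)\big)+\theta y_{j+1},\qquad j\in[K],\ g\in[q].\tag{7}$$

For a word $\omega=(g_1,\dots,g_K)\in[q]^K$, define $\tau_{K+1}=0$, $\tau_j=g_j+\tau_{j+1}/\zeta$, and

$$\Phi(\omega)=\sum_{j=1}^K\theta^{j-1}\big(g_j\tau_j-\tfrac12g_j^2\big).$$

**Lemma 2** *The minimum of $y_1$ subject to (7) and $t_1=\tau_1$ is $\Phi(\omega)+\sum_j\theta^{j-1}\eta_{j,g_j}$.*

**Proof:** Backward induction gives $0\le\tau_j-g_j\le1/4$. Set $\bar y_{K+1}=0$ and

$$\bar y_j=g_j\tau_j-\tfrac12g_j^2+\eta_{j,g_j}+\theta\bar y_{j+1}.$$

Then $\bar y_1$ is the claimed value.

We first check that $(\boldsymbol\tau,\bar{\mathbf y})$ is feasible. The rows with $g=g_j$ hold with equality. Suppose $u=|g-g_j|\ge1$. Then

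$$\big(g\tau_j-\tfrac12g^2\big)-\big(g_j\tau_j-\tfrac12g_j^2\big)=(g-g_j)(\tau_j-g_j)-\tfrac12u^2\le-\tfrac14u.$$

Also $\rho|\tau_{j+1}-\zeta(\tau_j-g)|=u/8$ and $\eta_{j,g}-\eta_{j,g_j}\le u/8$. Hence these rows hold too.

Now let $(\mathbf t,\mathbf y)$ be feasible, and put $\xi_j=|t_j-\tau_j|$. Since $|t_{j+1}-\zeta(t_j-g_j)|\ge\xi_{j+1}-\zeta\xi_j$, the two rows with $g=g_j$ imply

$$y_j-\bar y_j\ge-(q+\tfrac18)\xi_j+\rho\,\xi_{j+1}+\theta(y_{j+1}-\bar y_{j+1}).$$

Thus $Z_j=y_j-\bar y_j+(q+1)\xi_j$ satisfies $Z_j\ge\theta Z_{j+1}$. As $Z_{K+1}=0$ and $\xi_1=0$, we obtain $y_1\ge\bar y_1$. ■

**Lemma 3** *Let $q\ge2$ be a power of 2 and let $r,K\ge1$. There is a constraint with $\mathcal X=\mathbf R^n$, $\mathbf B=\mathbf I$, $n=2r$, $k=2K$ and $l=2qK+3r$ for which $d_f\ge rK\log q$.*

**Proof:** The first stage variables are $(w_i,z_i)$, $i\in[r]$. Append to (7) the rows

$$t_1\ge w_i-M_i,\qquad t_1\le w_i+M_i,\qquad y_1\le z_i+M_i,\qquad i\in[r].\tag{8}$$

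The numbers $\eta_{j,g}$ and $M_i$ enter only the constant terms, so the system has the form $\mathbf{Wv}\ge\mathbf{Tx}+\mathbf h$.

Encode words $\omega_1,\dots,\omega_r$ by $w_i=\tau_1(\omega_i)$ and $z_i=\Phi(\omega_i)$. Given $i\in[r]$, $j\in[K]$ and $\mathcal A\subseteq[q]$, choose a scenario as follows. Set $\eta_{j,g}=1/8$ for $g\notin\mathcal A$, and set all other $\eta$'s to zero. Set $M_i=0$. Take the remaining $M_{i'}$ so large that their rows hold at the minimizer in Lemma 2, for each of the finitely many choices of words.

By Lemma 2, this scenario is feasible exactly when the $j$-th letter of $\omega_i$ belongs to $\mathcal A$. Apply (4) with $R=rK$. ■

**Theorem 2** *Let $n,k\ge2$, $l\ge\max\{3n,4k\}$ and $\mathcal X=\mathbf R^n$. The maximum of $d_f$ over $\mathbf W,\mathbf T,\mathbf B$ is $\Theta(nk\log(l/k))$.*

**Proof:** The upper bound follows from Theorem 1(a) and (6). For the lower bound take $r=\lfloor n/2\rfloor$ and $K=\lfloor k/2\rfloor$, and let $q$ be the largest power of 2 not exceeding $l/(2k)$. Then $2qK+3r\le l$, and

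$$\log q\ge\max\{1,\log(l/k)-2\}\ge\tfrac13\log(l/k).$$

Lemma 3, padded with unused variables and rows, gives $d_f\ge nk\log(l/k)/27$. ■

### 3.1 Discussion of the bounds

The proof of Theorem 1(a) needs only that each scenario is described by $p$ affine inequalities in $\mathbf x$. Theorem 2 therefore also gives the worst-case order for the bi-affine impact functions of [19]. A random technology matrix does not increase it in this range of dimensions.

In Theorem 1(b), the number $p$ affects only the choice of $t$ in Lemma 1. It changes the coefficients of the polynomials but not their degree. For totally unimodular $\mathbf W$, the size of the second stage thus disappears from the bound. For example, if $n$ arcs of a single-commodity network are designed and all other capacities and demands are random, then $d_f=O(n\log n)$ however large the network is.

## 4 Network design constraints

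### 4.1 One commodity

We use the model of [9, § 5]. A digraph has $m$ arcs, a source $s$ and a set $\mathcal V$ of other nodes. Capacities $\mathbf x\in\mathcal X=\mathbf R^m_+$ are feasible for demands $\mathbf h\in\mathbf R^{\mathcal V}$ if some flow $\mathbf 0\le\mathbf v\le\mathbf x$ has net inflow at least $h_u$ at every $u\in\mathcal V$.

Let $\partial\mathcal S$ be the set of arcs entering $\mathcal S$. We write $\mathbf x(\cdot)$ and $\mathbf h(\cdot)$ for sums over sets. By Gale's theorem [12], feasibility is equivalent to

$$\mathbf x(\partial\mathcal S)\ge\mathbf h(\mathcal S)\quad\text{for all }\mathcal S\subseteq\mathcal V.\tag{9}$$

The next lemma shows that demands can express rather general tests on minimum cuts. A *cut test* on a digraph with node set $\mathcal U$ is a condition

$$\min_{\mathcal S}\{\mathbf x(\partial\mathcal S)+\boldsymbol\pi(\mathcal S)\}\ge c.\tag{10}$$

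Here $\boldsymbol\pi\in\mathbf R^{\mathcal U}$ and $c\in\mathbf R$, and $\mathcal S$ ranges over the subsets of $\mathcal U$ that contain some prescribed nodes and avoid some others.

**Lemma 4** *Consider finitely many nonnegative capacity vectors and finitely many cut tests on a digraph. After adding a source and one further node, one can extend each capacity vector and assign nonnegative demands to each test, so that a vector passes a test exactly when its extension is feasible for those demands.*

**Proof:** First remove the prescriptions. Let $\Omega$ exceed the total capacity of every vector plus $\max_u|\pi_u|$. Add $\Omega$ to $\pi_u$ if $u$ must be avoided, and subtract $\Omega$ from both $\pi_u$ and $c$ if $u$ must be contained. Every unrestricted minimizer then obeys the prescriptions, and the test is unchanged.

Now let $M$ bound all the numbers $|\pi_u|$ and $|c|$. Add the source $s$ and a node $o$. Add arcs $s\to o$, $s\to u$ and $o\to u$ for $u\in\mathcal U$, each of capacity $M$. Set $h_u=M-\pi_u$ and $h_o=M+c$.

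For $\mathcal S\subseteq\mathcal U$, the slack of (9) at $\mathcal S$ is $\mathbf x(\partial\mathcal S)+M|\mathcal S|+\boldsymbol\pi(\mathcal S)\ge0$. The slack at $\mathcal S\cup\{o\}$ is $\mathbf x(\partial\mathcal S)+\boldsymbol\pi(\mathcal S)-c$. In both expressions $\partial\mathcal S$ refers to the original digraph. ■

To exceed order $m$, a typical capacity must store an unbounded number of bits, although cuts have only $0$–$1$ coefficients. We will read a symbol in $[q]$ by comparing $q$ copies of it with $q$ thresholds. Storing the copies would cancel the gain. Instead, we recover them from disjoint sums along the lines of an affine plane. Such disjoint recovery sets are familiar in coding theory; see, e.g., [11].

**Lemma 5** *Let $q\ge2$ be a power of 2 and let $r\ge1$. There is a simple digraph on $r+3q^2+2$ nodes with $d_f\ge rq^2\log q$. The shattered demands are nonnegative.*

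**Proof:** Consider the $q^2$ points and the $q^2$ non-vertical lines of the plane over the field with $q$ elements. Each line has $q$ points. Each point lies on $q$ of these lines, and they have no other point in common.

Create a selector node for each $i\in[r]$, two nodes $P$ and $P^*$ for each point $P$, and a node for each line $L$. For $w\in[q]$ put

$$\psi(w)=\sum_{g=1}^q\min\{w,g-\tfrac12\}\le q^2.$$

Encode $rq^2$ symbols $w_{iP}\in[q]$ by the following arcs and capacities.

| Arc | Capacity |
|---|---|
| $i\to P$ | $q-w_{iP}$ |
| $i\to P^*$ | $q^2-\psi(w_{iP})$ |
| $i\to L$ | $\sum_{P\in L}w_{iP}$ |
| $P\to L$, for $P\in L$ | $q$ |

Fix $i$, $P$ and $\mathcal A\subseteq[q]$, and write $w=w_{iP}$. We construct a cut test for the condition $w\in\mathcal A$.

Let $\eta(g)=1/2$ for $g\in\mathcal A$, and let $\eta(g)=0$ for all other integers. Set

$$b_g=g-\tfrac12+\eta(g)-\eta(g-1)\in[g-1,g].$$

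Then $\min\{w,b_g\}$ equals $b_g$ for $g\le w$ and equals $w$ for $g>w$. By telescoping,

$$\sum_{g=1}^q\min\{w,b_g\}=\psi(w)+\eta(w).\tag{11}$$

Let $L_1,\dots,L_q$ be the lines through $P$. Require $\mathcal S$ to contain $P^*$ and every selector except $i$. Require it to avoid $i$, $P$, all other starred nodes, and all lines not through $P$. Set $\pi_{L_g}=-q^2-b_g$, and set all other weights to zero.

We evaluate the minimum in (10). No arc enters a selector, and arcs leaving selectors other than $i$ never cross into $\mathcal S$. The node $P^*$ contributes $q^2-\psi(w)$.

Fix the lines included in $\mathcal S$. A point $P'\ne P$ on none of them is best left outside, at no cost. Otherwise $P'$ lies on exactly one included line. It costs $q-w_{iP'}$ if it is inside and $q$ if it is outside, so it is best placed inside. Including $L_g$ therefore costs

$$\sum_{P'\in L_g}w_{iP'}+q+\sum_{P'\in L_g\setminus\{P\}}(q-w_{iP'})+\pi_{L_g}=w-b_g,$$

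where the second term comes from the arc $P\to L_g$. These costs add over the included lines. By (11), the minimum is

$$q^2-\psi(w)+\sum_g\min\{0,w-b_g\}=q^2-\sum_gb_g+\eta(w).$$

With $c=q^2-\sum_gb_g+1/2$, the test is passed exactly when $w\in\mathcal A$. Lemma 4 and (4) complete the proof. ■

**Theorem 3** *Every single-commodity network with $m$ arcs has $d_f\le4m\log(8em)$. The complete digraph on $\nu\ge24$ nodes has*

$$d_f\ge\frac{\nu^2}{144}\log\frac{\nu}{24}.$$

*In particular, the largest value of $d_f$ over networks with $m$ arcs is $\Theta(m\log m)$.*

**Proof:** Write the constraint as $\mathbf{Av}\ge\mathbf h$, $-\mathbf v\ge-\mathbf x$, $\mathbf v\ge\mathbf 0$, where $\mathbf A$ gives net inflows. The recourse matrix is totally unimodular and $\sum_{i,j}|T_{ij}|=m$. The upper bound is Theorem 1(b).

For the lower bound, let $q$ be the largest power of 2 with $6q^2\le\nu$, and let $r=\nu-3q^2-2$. Then $q^2>\nu/24$ and $r\ge\nu/3$. Apply Lemma 5, giving all unused arcs zero capacity. Adding arcs of zero capacity also covers values of $m$ between successive complete digraphs. ■

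### 4.2 Two commodities

Now consider a digraph without isolated nodes and with two sources $s_1,s_2$. Commodity $i$ has a prescribed demand at each node other than $s_i$. Capacities $\mathbf x\in\mathbf R^m_+$ are feasible if there are flows $\mathbf v^1,\mathbf v^2\ge\mathbf 0$, with $\mathbf v^1+\mathbf v^2\le\mathbf x$, whose net inflows are at least the respective demands.

Itai [14] showed that two-commodity flow can simulate linear programming. We need a version in which decisions affect only capacities and scenarios affect only demands. It follows from the two-path gadget of Even, Itai and Shamir [10].

**Lemma 6** *Let $\mathbf W$ be integer, and put $\sigma=\sum_{i,j}|W_{ij}|$. If the constraint $\mathbf{Wv}\ge\mathbf{Tx}+\mathbf h$ shatters $N$ scenarios, then a two-commodity network with $4\sigma+2k+l$ arcs shatters $N$ nonnegative demand vectors.*

**Proof:** Fix the $N$ scenarios and $2^N$ decisions that shatter them. Choose $M>0$ so that every feasible pair has a recourse in $[-M/2,M/2]^k$. Substitute $y_j=v_j+M/2\in[0,M]$ and $\bar y_j=M-y_j$. Row $i$ becomes

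$$c_i(\mathbf x)+\sum_j\big(W_{ij}^+y_j+W_{ij}^-\bar y_j\big)\ge d_i(\mathbf h),\tag{12}$$

where

$$c_i(\mathbf x)=M'-(\mathbf{Tx})_i,\qquad d_i(\mathbf h)=M'+h_i+\tfrac M2\sum_j|W_{ij}|.$$

Choose $M'$ so that these numbers are nonnegative for all the fixed decisions and scenarios.

For each row create a node $i$, with commodity 1 demand $d_i(\mathbf h)$ and an arc $s_1\to i$ of capacity $c_i(\mathbf x)$. For each column create a node $o_j$ with commodity 2 demand $M$.

Join $s_2$ to $o_j$ by two paths $\mathcal P_j^+$ and $\mathcal P_j^-$ with new internal nodes. The path $\mathcal P_j^\pm$ has $2\sum_iW_{ij}^\pm+1$ arcs. Mark its arcs in even positions, and assign $W_{ij}^\pm$ of them to row $i$. For a marked arc $u\to u'$ assigned to row $i$, add arcs $s_1\to u$ and $u'\to i$. All unspecified capacities are $M$, and all unspecified demands are zero. The number of arcs is as stated.

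Suppose $\mathbf y\in[0,M]^k$ satisfies (12). Send $\bar y_j$ units of commodity 2 along $\mathcal P_j^+$ and $y_j$ units along $\mathcal P_j^-$. Their marked arcs have residual capacities $y_j$ and $\bar y_j$, respectively. Fill each with commodity 1 along $s_1\to u\to u'\to i$, and saturate the arcs $s_1\to i$. By (12), all demands are met.

Conversely, suppose feasible flows exist. No arc enters $s_1$, so no commodity 2 leaves it. Hence the flow of commodity 2 is non-increasing along each path. Let $\phi_j^\pm$ be its value on the last arc of $\mathcal P_j^\pm$. Then $\phi_j^++\phi_j^-\ge M$. Set $y_j=M-\phi_j^+\in[0,M]$.

A marked arc carries at most $y_j$ units of commodity 1 if it lies on $\mathcal P_j^+$, and at most $M-\phi_j^-\le\bar y_j$ units if it lies on $\mathcal P_j^-$. It is the only arc entering its head $u'$, so the same bound holds on $u'\to i$. The demand at $i$ therefore implies (12). Thus all $2^N$ patterns are preserved. ■

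**Theorem 4** *The largest value of $d_f$ over directed two-commodity networks with $m$ arcs is $\Theta(m^2)$.*

**Proof:** There are at most $2m$ nodes, so the recourse system has at most $7m$ rows. Theorem 1(a) and (6) give $d_f\le2m(7m+5)$.

For the lower bound, take $q=2$ and $r=K$ in Lemma 3. The resulting system shatters $K^2$ scenarios and has $7K$ rows. Each row has at most four nonzero recourse coefficients. Here $\zeta=9$, $\rho=1/72$ and $\theta=1/216$, so multiplying the rows of (7) by $216$ makes these coefficients integers bounded by an absolute constant. Thus $\sigma=O(K)$, and Lemma 6 gives a network with $O(K)$ arcs and $d_f\ge K^2$. ■

## 5 Ambiguous two-stage chance constraints

For a Borel set $\mathcal B$, let $\mathcal B^\gamma$ be its closed $\gamma$-neighborhood. The Prohorov distance $\rho_p(\mathbb Q,\mathbb Q_0)$ is the infimum of the $\gamma>0$ such that $\mathbb Q(\mathcal B)\le\mathbb Q_0(\mathcal B^\gamma)+\gamma$ for all $\mathcal B$. Following [8, 9], for $\beta\ge0$ define

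$$\begin{aligned}
\bar{\mathcal X}_\epsilon&=\{\mathbf x\in\mathcal X:\mathbb Q(\mathbf f(\mathbf x,\mathbf H)\notin\mathcal C)\le\epsilon\ \text{ whenever }\rho_p(\mathbb Q,\mathbb Q_0)\le\beta\},\\
\mathcal R_\beta(\mathbf h)&=\{\mathbf x:\mathbf f(\mathbf x,\mathbf z)\in\mathcal C\ \text{ whenever }\|\mathbf z-\mathbf h\|\le\beta\},\\
\mathcal Y[N,\beta]&=\mathcal X\cap\mathcal R_\beta(\mathbf H_1)\cap\dots\cap\mathcal R_\beta(\mathbf H_N),
\end{aligned}$$

where the $\mathbf H_i$ are independent samples from $\mathbb Q_0$. Define $\Pi_\beta$ and $d_f(\beta)$ as in § 2, with $\mathcal R_\beta$ in place of $\mathcal R$.

**Theorem 5** *For every $\beta\ge0$, Theorems 1–4 hold with $\Pi_\beta$ and $d_f(\beta)$ in place of $\Pi$ and $d_f$.*

**Proof:** The set $\mathcal R_\beta(\mathbf h)$ is described by (5) with right-hand sides $-\boldsymbol\lambda^T\mathbf{Bh}-\beta\|\mathbf B^T\boldsymbol\lambda\|$. Lemma 1 allows arbitrary right-hand sides, so all upper bounds persist.

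In each lower bound, $\mathcal X$ is a cone and $\mathbf B$ has nonnegative entries. Let $\beta>0$, and fix shattered scenarios $\mathbf h^j$ and a finite set of decisions shattering them. Since $\mathcal C$ is closed, there is a $\gamma>0$ such that all infeasible pairs remain infeasible when $\mathbf h^j$ is replaced by $\mathbf h^j-\gamma\mathbf 1$.

Every $\mathbf z$ within distance $\gamma$ of $\mathbf h^j-\gamma\mathbf 1$ satisfies $\mathbf z\le\mathbf h^j$. Hence feasible pairs become feasible throughout this ball, and the shifted scenarios are shattered by the sets $\mathcal R_\gamma$. Multiplying decisions and scenarios by $\beta/\gamma$ gives $d_f(\beta)\ge d_f$. ■

The passage to sample sizes uses standard arguments [3, 7]. Working with (2) directly avoids an extra factor of $\log(1/\epsilon)$ in the ranges below.

**Lemma 7** *Let $0\le\beta<\epsilon\le1/4$ and $\delta\in(0,1)$.*

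*(a) If $\Pi_\beta$ satisfies (2), then for every $\mathbb Q_0$ we have $\mathcal Y[N,\beta]\subseteq\bar{\mathcal X}_\epsilon$ with probability at least $1-\delta$, provided*

$$N\ge\frac4{\epsilon-\beta}\Big(\kappa\log\frac{8\alpha}{\epsilon-\beta}+\log\frac2\delta\Big).$$

*(b) If $d=d_f(\beta)\ge2$, there is a $\mathbb Q_0$ for which the inclusion fails with probability at least $1/2$ whenever $N\le(d-1)/(16\epsilon)$.*

**Proof:** (a) Fix $\mathbf x$ and $\mathbb Q$ with $\rho_p(\mathbb Q,\mathbb Q_0)\le\beta$. Let $\mathcal K$ be a compact subset of the open set $\{\mathbf z:\mathbf f(\mathbf x,\mathbf z)\notin\mathcal C\}$. Letting $\gamma\downarrow\beta$ gives $\mathbb Q(\mathcal K)\le\mathbb Q_0(\mathcal K^\beta)+\beta$. Taking the supremum over $\mathcal K$, we obtain

$$\mathbb Q(\mathbf f(\mathbf x,\mathbf H)\notin\mathcal C)\le\mathbb Q_0(\mathbf x\notin\mathcal R_\beta(\mathbf H))+\beta.$$

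Put $\epsilon'=\epsilon-\beta$. It suffices that the sample meet every set $\{\mathbf h:\mathbf x\notin\mathcal R_\beta(\mathbf h)\}$ of $\mathbb Q_0$-measure greater than $\epsilon'$. For $N\ge8/\epsilon'$, the double sampling bound [3] states that this fails with probability at most $2\,\Pi_\beta(2N)\,2^{-\epsilon'N/2}$.

Apply (2) and the inequality $\log y\le y/4+2$ with $y=\epsilon'N/\kappa$. The logarithm of the failure bound is at most

$$1+\kappa\log(8\alpha/\epsilon')-\epsilon'N/4\le\log\delta.$$

(b) Take $d$ shattered scenarios. Give the first mass $1-4\epsilon$ and each of the others mass $4\epsilon/(d-1)$. By Markov's inequality, with probability at least $1/2$ fewer than $(d-1)/2$ samples differ from the first scenario.

On this event, choose $\mathbf x$ whose pattern consists of the first scenario and the sampled ones. Then $\mathbf x\in\mathcal Y[N,\beta]$, but the scenarios with $\mathbf x\notin\mathcal R_\beta(\mathbf h)$ have mass greater than $2\epsilon$. Move each of them by at most $\beta$ to a point at which $\mathbf x$ is infeasible. The resulting measure is within Prohorov distance $\beta$ of $\mathbb Q_0$, so $\mathbf x\notin\bar{\mathcal X}_\epsilon$. ■

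Let $N^*$ be the least sample size for which $\mathcal Y[N,\beta]\subseteq\bar{\mathcal X}_\epsilon$ with probability at least $2/3$, for every $\mathbb Q_0$ and every constraint in a given family.

**Corollary 1** *Let $0<\epsilon\le1/4$ and $0\le\beta\le\epsilon/2$. Then $N^*$ has the following orders.*

| Family | Range | $N^*$ |
|---|---|---|
| One commodity, $m$ arcs | $\epsilon\ge1/m$ | $\Theta(m\log m/\epsilon)$ |
| Two commodities, $m$ arcs | $\epsilon\ge2^{-m}$ | $\Theta(m^2/\epsilon)$ |
| Constraints in Theorem 2 | $\epsilon\ge(k/l)^k$ | $\Theta(nk\log(l/k)/\epsilon)$ |

**Proof:** The lower bounds follow from Theorem 5 and Lemma 7(b). For the upper bounds, apply Lemma 7(a) with $(\kappa,\alpha)$ equal to $(2m,4em)$, $(m,4e\,2^{7m})$ and $(n,4ep)$, respectively, using (6) in the last case. In each stated range, the term $\kappa\log(1/\epsilon)$ is absorbed. ■

## 6 Conclusion

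For general fixed recourse, the logarithm of the largest possible number of dual extreme points determines the worst-case VC dimension, and two-commodity networks already exhibit this behavior. A single commodity behaves differently because its dual extreme rays are generated by $0$–$1$ vectors. Its VC dimension is nearly linear in the number of arcs, though a logarithmic factor is unavoidable.

The upper bounds apply to any set of admissible designs, including integer capacities. The sample size lower bounds concern the whole sampled feasible set and use finitely supported distributions. They do not assert that an optimal solution, or a Gaussian model, needs as many samples. Our results are also statistical: they do not make the separation problem for $\mathcal R_\beta$ easier.

Two questions remain open here. The networks in Lemma 5 are dense, and we do not know whether order $m\log m$ occurs for planar networks or for networks of bounded degree. We also do not know whether the bound of Theorem 1(b) can be improved to $O(n)$ for simple recourse.
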